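\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\En}{\mathcal{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\hJ}{\widehat J}
\newcommand{\hT}{\widehat T}
\newcommand{\hF}{\widehat F}

\title{Sharp two-grid convergence factors of sparse approximate inverse smoothers for scalar diffusion with coefficient jumps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper we determine how far the optimized sparse approximate inverse (SPAI) smoothers of He, Liu and Wang extend from the Laplacian to diffusion problems with a cellwise constant scalar coefficient of arbitrary contrast. We study the two-grid method on a uniform grid with one smoothing step, coefficient-weighted linear interpolation and an exact Galerkin coarse solve. Suppose first that the coefficient is constant on the block of side $2h$ around each coarse node. Then an explicit extension of their 9-point smoother has convergence factor at most $121/761\approx0.1590$ in 2D. As $h\to0$, no matrix with a 9-point pattern has a smaller energy-norm factor, even for the Laplacian. For unrestricted positive cell values we construct 5-point and 7-point smoothers with factors at most $1/3$ in 2D and $7/11$ in 3D. In the worst case, no smoother of fixed stencil radius improves these two energy-norm factors. In 2D this remains true for every interpolation with the bilinear sparsity pattern and bounded weights.
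\end{abstract}

\noindent\textbf{Key words.} multigrid, sparse approximate inverse, jumping coefficients, two-grid convergence factor, lower bound

\medskip
\noindent\textbf{AMS subject classifications.} 65N55, 65F10, 65N22

\section{Introduction}
Diffusion in composite or porous materials is governed by coefficients that may change by many orders of magnitude from one grid cell to the next. We consider the model problem
\begin{equation}\label{pde}
-\nabla\cdot(a\nabla u)=f\quad\text{in }\Omega=(0,1)^d,\qquad u=0\quad\text{on }\partial\Omega,\qquad d=2,3,
\end{equation}
on a uniform grid of step size $h=1/N$, where $N\ge4$ is even. The scalar coefficient has a constant value $a_e>0$ on each cell $e$. Nodes are labelled by $i\in\{0,\dots,N\}^d$, and grid functions vanish at boundary nodes. The vertex-centered finite volume scheme gives a symmetric positive definite system $Au=b$ with
\begin{equation}\label{A}
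v^{\top}Au=\frac1{2^{d-1}h^2}\sum_e a_e\sum_{\{i,j\}\text{ edge of }e}(u_i-u_j)(v_i-v_j).
\end{equation}
For $a\equiv1$ this is the usual 5-point (2D) or 7-point (3D) Laplacian.

A SPAI smoother multiplies the residual by an explicitly stored sparse matrix, so all unknowns can be updated in parallel \cite{TW,BGMR}. For the Laplacian, local Fourier analysis (LFA) \cite{TOS} has been used to optimize such smoothers in closed form \cite{BHK,GH,HLW} and numerically \cite{Kras}. The best symmetric constant 5-point stencil has smoothing factor $9/41$; see \cite{BHK}. He, Liu and Wang \cite{HLW} found the best symmetric constant 9-point stencil in 2D and 7-point stencil in 3D, with smoothing factors $(9+8\sqrt{10})/215$ and $25/73$. They proposed the extension to variable coefficients as a further problem.

Multigrid for discontinuous coefficients goes back to \cite{ABDP}. Variants of LFA predict the convergence factor for a given periodic coefficient \cite{BR,KRGO}. Bounds independent of the contrast are known for suitably chosen coarse grids \cite{SVZ,XZZ}, for aggregation with quality control \cite{NN}, and for additive Schur complement approximations \cite{Kraus}. Reduction-based algebraic multigrid has explicit bounds when the block of $A$ belonging to the non-coarse nodes is strictly diagonally dominant \cite{MMM,MS}, a condition that fails for standard coarsening. SPAI relaxation is used in that framework in \cite{Zaman}. To our knowledge, the best factor that a smoother can guarantee over all coefficients has not been determined.

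In this work we determine it for the two-grid method of Section~\ref{sec:review}. We call $a$ \emph{resolved} if it is constant on the block of side $2h$ centered at each coarse node. The jumps between blocks are unrestricted. Table~\ref{tab} summarizes the results. For resolved coefficients, the LFA values of the Laplacian are rigorous upper bounds, and the 9-point bound is optimal as $h\to0$. For arbitrary coefficients the optimal factors are $1/3$ and $7/11$. They are attained within the sparsity pattern of $A$, and wider stencils do not lower them.

\begin{table}[ht]
\centering
\caption{Known LFA smoothing factors and the two-grid factors proved here. The last column is the supremum over all coefficients of the best factor \eqref{rho} for the given pattern, on the standard coarse grid with $N\ge10$.}\label{tab}
\smallskip
\begin{tabular}{|l||c||c|c|}
\hline
pattern & LFA, $a\equiv1$ \cite{BHK,HLW} & resolved $a$ & arbitrary $a$\\ \hline
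2D, 5-point & $9/41$ & $\le 9/41$ & $1/3$\\
2D, 9-point & $(9+8\sqrt{10})/215\approx0.1595$ & $\le121/761\approx0.1590$ & $1/3$\\
3D, 7-point & $25/73$ & $\le25/73$ & $7/11$\\ \hline
\end{tabular}
\end{table}

Several ingredients are borrowed. Our coarse space is that of balancing domain decomposition \cite{MB} with subdomains of side $2h$, and similar averaging is used in element agglomeration \cite{JV}. Bounding the smallest eigenvalue by local Neumann problems is standard in that theory. Relaxing only the non-coarse nodes is standard in reduction-based multigrid \cite{MMM}. The contribution of this paper is the explicit smoothers with their sharp constants, together with the matching lower bounds.

Section~\ref{sec:review} defines the two-grid method and its convergence factor. Section~\ref{sec:smoothers} presents the smoothers and the main theorems. Section~\ref{sec:examples} gives the examples that prove the lower bounds, and Section~\ref{sec:conclusion} concludes. One technical estimate is deferred to Appendix~A.

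\section{A brief review of two-grid analysis}\label{sec:review}
On the \emph{standard} coarse grid, the coarse nodes are those whose indices are all even. Our upper bounds also hold on the \emph{shifted} coarse grid, whose nodes have all indices odd. In both cases each cell $e$ has exactly one coarse vertex $c(e)$. The \emph{level} of a vertex of $e$ is the number of indices in which it differs from $c(e)$; it does not depend on $e$. The \emph{patch} $K_c$ consists of the cells with $c(e)=c$. Thus $a$ is resolved if it is constant on every patch. On the shifted grid, the patches are the cells of the usual mesh of size $2h$.

Put $w_i=\sum_{e\ni i}a_e$. A coarse grid function $v$ is interpolated to the interior nodes by
\begin{equation}\label{P}
(Pv)_i=\frac1{w_i}\sum_{e\ni i}a_e\,v_{c(e)} .
\end{equation}
For $a\equiv1$ this is bilinear or trilinear interpolation. At nodes of level one it has the operator-dependent weights of \cite{ABDP}. More generally, an interpolation $P'$ is called \emph{compact} if it copies the values at coarse nodes and $P'_{ic}=0$ for $|i-c|_\infty>1$.

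One smoothing step $u\leftarrow u+M(b-Au)$, followed by the Galerkin coarse-grid correction, has the error operator
\[
E=(I-\pi)(I-MA),\qquad \pi=P(P^{\top}AP)^{-1}P^{\top}A .
\]
After one cycle the error lies in the range of $I-\pi$. We therefore define the \emph{two-grid factor}
\begin{equation}\label{rho}
\rho(M)=\max\bigl\{\|Eu\|_A/\|u\|_A:\ 0\ne u\in\operatorname{range}(I-\pi)\bigr\}.
\end{equation}
If $M$ is symmetric, as all our smoothers are, then $E$ is $A$-self-adjoint on this range and $\rho(M)$ is the spectral radius of $E$. For nonsymmetric $M$, our lower bounds concern \eqref{rho}, and hence also $\|E\|_A$, but not the spectral radius. We say that $M$ has \emph{radius at most} $R$ if $M_{ij}=0$ for $|i-j|_\infty>R$.

Let $u_e\in\mathbb R^{2^d}$ be the restriction of $u$ to the vertices of $e$. We use the inner product
\[
\ip uv=\sum_i w_iu_iv_i=\sum_e a_e\,u_e\cdot v_e,\qquad \|u\|^2=\ip uu .
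\]
A symmetric matrix $\widehat X$ acting on the vertex values of a cell is \emph{assembled} into a self-adjoint operator $X$ by
\begin{equation}\label{assemble}
(Xu)_i=\frac1{w_i}\sum_{e\ni i}a_e(\widehat Xu_e)_i\quad(i\text{ interior}),\qquad\text{so that}\quad
\ip{Xu}v=\sum_e a_e\,\widehat Xu_e\cdot v_e .
\end{equation}
Let $\hJ$ replace the value at each vertex by the mean over its $d$ neighbors in the cell. With $D=\operatorname{diag}(A)$, the assembled operator is the Jacobi matrix $J=I-D^{-1}A$, whose spectrum lies in $[-1,1)$. The form
\[
\En(u,v)=\ip{(I-J)u}v=\sum_ea_e\,(I-\hJ)u_e\cdot v_e,\qquad \En(u)=\En(u,u),
\]
is a constant multiple of \eqref{A}. Its dual form is
\begin{equation}\label{G}
G(r)=\ip{(I-J)^{-1}r}r=\max_u\bigl(2\ip ru-\En(u)\bigr)=\max_{u\ne0}\frac{\ip ru^2}{\En(u)} .
\end{equation}
Finally, let $Z$ be the orthogonal complement of the range of the interpolation with respect to $\ip\cdot\cdot$. For the interpolation \eqref{P},
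\begin{equation}\label{Z}
r\in Z\iff\sum_{e\in K_c}a_e\sum_{i\in e}r_i=0\quad\text{for every interior coarse node }c .
\end{equation}

The following elementary lemma takes the place of the min-max formula of LFA. It holds for any interpolation of full column rank.

\begin{lemma}\label{lem:basic}
Let $B=MD$.
\begin{enumerate}
\item[(i)] If $M$ is symmetric and $\lambda_0G(r)\le\ip{Br}r\le\lambda_1G(r)$ for all $r\in Z$, with $\lambda_0>0$, then
\[
\rho(\omega M)\le\frac{\lambda_1-\lambda_0}{\lambda_1+\lambda_0}\qquad\text{for}\quad\omega=\frac2{\lambda_0+\lambda_1}.
\]
\item[(ii)] Let $M$ be arbitrary, and let $r^{(k)}$ and $s^{(l)}$ be finitely many vectors in $Z$, not all zero, with $\sum_k\ip{Br^{(k)}}{r^{(k)}}=\sum_l\ip{Bs^{(l)}}{s^{(l)}}$. Then
\[
\rho(M)\ge\frac{G_1-G_0}{G_1+G_0},\qquad G_1=\sum_kG(r^{(k)}),\quad G_0=\sum_lG(s^{(l)}).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
A vector $u$ lies in the range of $I-\pi$ if and only if $r=(I-J)u\in Z$. In that case $\En(u)=G(r)$ and $\En(Eu,u)=\En(u-Br,u)=G(r)-\ip{Br}r$. Hence
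\[
\rho(M)\ge\max_{0\ne r\in Z}\left|1-\frac{\ip{Br}r}{G(r)}\right|,
\]
with equality if $M$ is symmetric. This gives (i). It also gives $(1-\rho(M))G_1\le(1+\rho(M))G_0$, which is (ii).
\end{proof}

\section{SPAI smoothers for variable coefficients}\label{sec:smoothers}

\subsection{Resolved coefficients: 2D case}
For $d=2$, let $\hT$ exchange the values at opposite vertices of a cell, and let $T$ be assembled from it. We define
\begin{equation}\label{M9}
M_9=\frac23\,(11I+10J+3T)D^{-1}.
\end{equation}
This matrix is symmetric and has a 9-point pattern. For $a\equiv1$ it reduces to the stencil
\[
\frac{h^2}{24}\begin{bmatrix}3&10&3\\10&44&10\\3&10&3\end{bmatrix}
\]
of \cite{HLW}. For resolved coefficients, the bound $\lambda_0$ in Lemma~\ref{lem:basic} can be read off from finitely many values of the constant-coefficient symbol. We state this for both dimensions.

\begin{lemma}\label{lem:patch}
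Let $a$ be resolved, and let $B=\alpha I+\beta J+\gamma T$, where the last term is omitted if $d=3$. For $x\in\{-1,0,1\}^d$ put $\xi(x)=(x_1+\dots+x_d)/d$ and $m(x)=\alpha+\beta\xi(x)+\gamma x_1x_2$. If
\[
m(x)\bigl(1-\xi(x)\bigr)\ge1\qquad\text{for all }x\ne\mathbf 1:=(1,\dots,1),
\]
then $G(r)\le\ip{Br}r$ for all $r\in Z$.
\end{lemma}
\begin{proof}
Let $\widehat B=\alpha I+\beta\hJ+\gamma\hT$. Since $a$ is constant on each patch $K_c$, by \eqref{G} it suffices to prove that, for every $u$,
\begin{equation}\label{local}
\sum_{e\in K_c}\bigl(2r_e\cdot u_e-(I-\hJ)u_e\cdot u_e\bigr)\le\sum_{e\in K_c}\widehat Br_e\cdot r_e .
\end{equation}

Let $c$ be interior, and identify the nodes of $K_c$ with $\{-1,0,1\}^d$. In one dimension, summing the identity and the exchange of endpoints over the two cells gives the matrices
\[
\begin{bmatrix}1&0&0\\0&2&0\\0&0&1\end{bmatrix}\quad\text{and}\quad\begin{bmatrix}0&1&0\\1&0&1\\0&1&0\end{bmatrix}.
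\]
Relative to the first, the second has the eigenvectors $(1,1,1)$, $(-1,0,1)$, $(-1,1,-1)$ with eigenvalues $1,0,-1$. Index the tensor products of these vectors by their eigenvalues $x\in\{-1,0,1\}^d$. After normalization they form an orthonormal basis for the form $\sum_{e\in K_c}u_e\cdot v_e$. In this basis the forms belonging to $\hJ$ and $\hT$ are diagonal, with entries $\xi(x)$ and $x_1x_2$.

By \eqref{Z}, the coefficient of $r$ at $x=\mathbf 1$ is zero. The left side of \eqref{local} therefore equals
\[
\sum_{x\ne\mathbf 1}\bigl(2r_xu_x-(1-\xi(x))u_x^2\bigr)\le\sum_{x\ne\mathbf 1}\frac{r_x^2}{1-\xi(x)}\le\sum_{x\ne\mathbf 1}m(x)r_x^2,
\]
and the last sum is the right side of \eqref{local}.

If $c$ lies on the boundary, extend $r$ and $u$ to a full patch by odd reflection in the boundary faces through $c$. Both sides of \eqref{local} are multiplied by the same power of two. The extension of $r$ has no constant component, so the same argument applies.
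\end{proof}

\begin{theorem}\label{thm:nine}
Let $d=2$.
\begin{enumerate}
\item[(i)] For every resolved coefficient, the smoother \eqref{M9} satisfies
\[
\rho(\omega M_9)\le\frac{121}{761}\approx0.1590\qquad\text{with}\quad\omega=\frac{120}{761}\approx0.1577 .
\]
\item[(ii)] For $a\equiv1$ and the standard coarse grid, every matrix $M$ of radius at most one satisfies $\rho(M)\ge121/761-Ch$, where $C$ is an absolute constant.
\end{enumerate}
\end{theorem}
\begin{proof}
Part (i) is proved in Appendix~A, and part (ii) in Section~\ref{ex1}.
\end{proof}

The optimization in \cite{HLW} ranges over symmetric constant stencils, whereas part (ii) allows all nine entries of every row to be chosen independently. As $h\to0$, this freedom improves on the value $0.1595$ by less than half a percent.

\subsection{Resolved coefficients: 3D case}
The 7-point smoother of \cite{HLW} is a polynomial in $J$ times $D^{-1}$, so it has an obvious extension. The same is true of the 2D 5-point smoother of \cite{BHK}, and we treat the two together:
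\[
M_7=\frac65\,(4I+3J)D^{-1}\quad(d=3),\qquad M_5=\frac{64}{41}\,(3I+2J)D^{-1}\quad(d=2).
\]
The normalizations agree with those in \cite{HLW} when $a\equiv1$.

\begin{theorem}\label{thm:seven}
For every resolved coefficient,
\[
\rho\bigl(\tfrac{20}{73}M_7\bigr)\le\frac{25}{73}\quad(d=3),\qquad\rho\bigl(\tfrac14M_5\bigr)\le\frac9{41}\quad(d=2).
\]
\end{theorem}
\begin{proof}
Let $B=\frac12((d+1)I+dJ)$. The concave function $\frac12(d+1+d\xi)(1-\xi)$ equals $1$ at $\xi=-1$ and at $\xi=1-1/d$. Lemma~\ref{lem:patch} therefore gives $G(r)\le\ip{Br}r$ on $Z$. The maximum of this function is $\lambda_1=(2d+1)^2/(8d)$, so the spectral theorem for $J$ gives $\ip{Br}r\le\lambda_1G(r)$. We have $\lambda_1=49/24$ for $d=3$ and $\lambda_1=25/16$ for $d=2$. In both cases the damped smoother in the statement equals $2BD^{-1}/(1+\lambda_1)$, and Lemma~\ref{lem:basic}(i) applies.
\end{proof}

\subsection{Arbitrary coefficients}
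We now assume only that the values $a_e$ are positive. Let $F$ be the diagonal projection that sets the values at coarse nodes to zero, and define
\begin{equation}\label{MF}
M_F=F\bigl(2D^{-1}-D^{-1}AD^{-1}\bigr)F=F(I+J)FD^{-1}.
\end{equation}
This matrix is symmetric, and its pattern is contained in that of $A$.

Let $\hF$ set the value at the coarse vertex of a cell to zero, and put $\hJ_F=\hF\hJ\hF$. A cell function that vanishes at the coarse vertex and depends only on the level is written as the list of its values on the levels $1,\dots,d$. On such functions $\hJ_F$ acts by
\begin{equation}\label{radial}
(u_1,u_2)\mapsto\bigl(\tfrac12u_2,\ u_1\bigr),\qquad
(u_1,u_2,u_3)\mapsto\bigl(\tfrac23u_2,\ \tfrac23u_1+\tfrac13u_3,\ u_2\bigr).
\end{equation}
These maps have the positive eigenvectors $(1,\sqrt2)$ and $(2,\sqrt7,3)$, with eigenvalues $\xi_2=1/\sqrt2$ and $\xi_3=\sqrt7/3$. Since $\hJ_F$ has nonnegative entries, $\xi_d$ is its spectral radius. We set $\kappa_d=1/(1-\xi_d^2)$ and $\rho_d=(\kappa_d-1)/(\kappa_d+1)$, that is,
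\[
\kappa_2=2,\quad\rho_2=\frac13,\qquad\kappa_3=\frac92,\quad\rho_3=\frac7{11}.
\]

\begin{theorem}\label{thm:rough}
Let $d\in\{2,3\}$, $\omega_2=4/3$ and $\omega_3=18/11$.
\begin{enumerate}
\item[(i)] For all positive cell values $a_e$, the smoother \eqref{MF} satisfies $\rho(\omega_dM_F)\le\rho_d$.
\item[(ii)] On the standard coarse grid with $N\ge10$, for every $\varepsilon>0$ there is a coefficient such that $\rho(M)\ge\rho_d-\varepsilon$ for every matrix $M$ of radius at most $N-9$.
\item[(iii)] Let $d=2$ and $\Lambda\ge1$. The coefficient in (ii) can be chosen so that the conclusion also holds with $P$ replaced by any compact interpolation whose entries have modulus at most $\Lambda$.
\end{enumerate}
\end{theorem}
\begin{proof}
Parts (ii) and (iii) are proved in Section~\ref{ex2}. For (i), put $J_F=FJF$ and $B=M_FD=(I+J_F)F$. Let $r\in Z$, and let $u$ be any grid function. On each cell put $\tilde u_e=u_e-u_{c(e)}$, which vanishes at the coarse vertex. By \eqref{Z}, and since $u$ vanishes at boundary coarse nodes, $\ip ru=\sum_ea_e\,r_e\cdot\tilde u_e$. Subtracting a constant does not change the energy of a cell. Hence
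\begin{align*}
2\ip ru-\En(u)&=\sum_ea_e\bigl(2\hF r_e\cdot\tilde u_e-(I-\hJ_F)\tilde u_e\cdot\tilde u_e\bigr)
\le\sum_ea_e\,(I-\hJ_F)^{-1}\hF r_e\cdot\hF r_e\\
&\le\kappa_d\sum_ea_e\,(I+\hJ_F)\hF r_e\cdot\hF r_e=\kappa_d\ip{Br}r .
\end{align*}
Here we used $1/(1-\xi)\le\kappa_d(1+\xi)$ for $|\xi|\le\xi_d$. Thus $G(r)\le\kappa_d\ip{Br}r$.

Conversely, take $u=Br$ in \eqref{G}. Since $u=Fu$ and $I+J_F$ is positive semidefinite,
\[
G(r)\ge2\ip ru-\ip{(I-J_F)u}u=\ip{(I+J_F)(I+J_F^2)Fr}{Fr}\ge\ip{Br}r .
\]
Lemma~\ref{lem:basic}(i) with $\lambda_0=1/\kappa_d$ and $\lambda_1=1$ now gives (i).
\end{proof}

Consequently, on the standard coarse grid with $N\ge10$,
\[
\sup_a\ \inf\{\rho(M):M\text{ has radius at most }R\}=\rho_d\qquad\text{for every }1\le R\le N-9 .
\]
A sequence of $\nu$ smoothing steps of radius at most $R$ is a single step of radius at most $\nu(R+1)-1$. On fine grids the lower bound therefore also covers any fixed number of SPAI, polynomial or red-black Gauss--Seidel steps.

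\section{Examples and lower bounds}\label{sec:examples}
In this section we use the standard coarse grid and measure lengths in units of $h$. Each example gives two families of residuals that have different dual energies but that no admissible smoother can distinguish, so that Lemma~\ref{lem:basic}(ii) applies. Examples 1 and 3 are built on the infinite grid and transferred to $\Omega$ by the following lemma.

\begin{lemma}\label{lem:cut}
Let $a^0_e\in\{0,1\}$ be given on the cells of $\mathbb Z^d$, and put $w^0_i=\sum_{e\ni i}a_e^0$. Let $r$ and $u$ be bounded functions on $\mathbb Z^d$ with
\begin{equation}\label{infinite}
\sum_{e\ni i}a^0_e\bigl((I-\hJ)u_e\bigr)_i=w^0_ir_i\qquad\text{for all }i\in\mathbb Z^d .
\end{equation}
On $\Omega$ let $a_e=\max\{a^0_e,\delta\}$ with $0<\delta\le1$, and put $\bar r_i=w_i^0r_i/w_i$ at the interior nodes. Then
\[
G(\bar r)=\sum_{i\text{ interior}}w^0_ir_iu_i+O\bigl((h+\delta)N^d\bigr),
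\]
with a constant depending only on $\sup|u|$.
\end{lemma}
\begin{proof}
Let $\En^0$ be the energy form with coefficient $a^0$, summed over the cells of $\Omega$. By \eqref{infinite}, $\ip{\bar r}v=\En^0(u,v)$ for every grid function $v$. Since $\En\ge\En^0$, \eqref{G} gives $G(\bar r)\le\En^0(u)$.

Now let $v$ be $u$ with its boundary values set to zero. The sum in the statement is $g=\En^0(u,v)$, and \eqref{G} gives $G(\bar r)\ge2g-\En(v)$. The functions $u$ and $v$ differ on $O(N^{d-1})$ cells of $\Omega$, so $\En^0(u)$ and $\En^0(v)$ both equal $g+O(N^{d-1})$. Finally, $\En(v)=\En^0(v)+O(\delta N^d)$.
\end{proof}

\subsection{Example 1: the Laplacian}\label{ex1}
The first example proves Theorem~\ref{thm:nine}(ii). Let $d=2$ and $a\equiv1$, and write nodes as $(i,j)$. Put $\sigma_j=\sin(\pi j/2)$, and choose $\theta$ with $\cos\theta=-1/10$. We consider
\[
r^{(1)}=\sqrt{\tfrac9{20}}\,\sigma_j,\qquad r^{(2)}=\sqrt{\tfrac{11}{20}}\,(-1)^i\sigma_j^2,\qquad
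s^{(1)}=\cos(\theta i)\,\sigma_j,\qquad s^{(2)}=\sin(\theta i)\,\sigma_j .
\]
Condition \eqref{Z} says that the stencil $[1\ 2\ 1]\otimes[1\ 2\ 1]$ gives zero at each interior coarse node. At even indices, $[1\ 2\ 1]$ annihilates both $\sigma_j$ and $(-1)^i$. The patches of interior coarse nodes contain only interior nodes, so the restrictions of all four functions to the interior nodes belong to $Z$.

Let $p=(i,j)$ and $p'=(i',j')$ satisfy $|p-p'|_\infty\le1$. Then
\[
r^{(1)}_pr^{(1)}_{p'}+r^{(2)}_pr^{(2)}_{p'}=s^{(1)}_ps^{(1)}_{p'}+s^{(2)}_ps^{(2)}_{p'} .
\]
Indeed, both sides vanish unless $j=j'$ is odd. In that case both equal $1$ if $i=i'$, and $-1/10$ otherwise. Hence the hypothesis of Lemma~\ref{lem:basic}(ii) holds for every $M$ of radius at most one.

On the infinite grid, $r^{(1)}$ is an eigenfunction of $I-J$ with eigenvalue $1/2$, and $s^{(1)},s^{(2)}$ are eigenfunctions with eigenvalue $21/20$. Moreover,
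\[
(I-J)\bigl(\tfrac12(-1)^i-\tfrac14(-1)^{i+j}\bigr)=(-1)^i\sigma_j^2,
\]
and the function in parentheses equals $\frac34(-1)^i$ when $j$ is odd. Let $W=2N(N-1)$ be the total weight of the interior nodes with $j$ odd. Lemma~\ref{lem:cut} with $a^0\equiv1$ and $\delta=h$ gives
\[
G_1=\Bigl(\frac9{20}\cdot2+\frac{11}{20}\cdot\frac34\Bigr)W+O(N)=\frac{21}{16}W+O(N),\qquad G_0=\frac{20}{21}W+O(N).
\]
Thus $G_1/G_0=441/320+O(h)$, and $\rho(M)\ge121/761-Ch$. \qed

\subsection{Example 2: an island with two bridges}\label{ex2}
The second example proves Theorem~\ref{thm:rough}(ii) and (iii). A highly conducting island is connected to the boundary through two distant cells. Equal sources in these cells raise the potential of the island, whereas opposite sources do not. A local smoother cannot tell the two cases apart.

The \emph{mirror image} of a set is its image under $i\mapsto(N,\dots,N)-i$. This map preserves levels. The two \emph{bridges} are the cell $e^+=[2,3]^d$ and its mirror image $e^-$. We define two further unions of cells.
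\begin{itemize}
\item For $d=2$, the \emph{ground} consists of $[0,2]^2$, $[4,5]\times[0,2]$, $[0,2]\times[4,5]$ and their mirror images. The \emph{island} is $[3,N-3]^2$.
\item For $d=3$, the ground consists of $[0,2]^3$ and its mirror image. The island contains the cells of $[1,N-1]^3$ that lie neither in $[0,4]^3$ nor in its mirror image. It also contains the cell $[3,4]\times[3,4]\times[1,2]$, the two cells obtained from it by permuting coordinates, and the mirror images of these three cells.
\end{itemize}
In both cases the island is connected and meets neither the ground nor the boundary, while every component of the ground meets the boundary. Each bridge meets the ground exactly in its coarse vertex, and it meets the island exactly in its vertices of level two.

For $t>1$ let $a_e=1$ on the bridges, $a_e=t$ on the ground and the island, and $a_e=1/t$ elsewhere. The constants in the estimates below depend only on $N$ and $\Lambda$. If $\En(u)\le1$, then $u$ changes by at most $(d/a_e)^{1/2}$ along an edge of $e$. Therefore
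\begin{equation}\label{sizes}
u=O(t^{-1/2})\text{ on the ground},\quad u_i-u_j=O(t^{-1/2})\text{ on the island},\quad u=O(t^{1/2})\text{ everywhere}.
\end{equation}

In the notation of \eqref{radial}, define the cell functions
\begin{equation}\label{phi}
\phi=(1,0)\quad(d=2),\qquad\phi=(2,0,3)\quad(d=3),\qquad\psi=\phi+\hJ_F\phi .
\end{equation}
The function $\phi$ is supported on the odd levels, and $\hJ\phi$ on the even levels. By \eqref{radial}, $\hJ_F^2\phi=\xi_d^2\phi$. With $|\phi|^2=\phi\cdot\phi$, it follows that
\begin{equation}\label{psi}
(I-\hJ_F)\psi=\phi/\kappa_d,\qquad\psi\cdot\phi=|\phi|^2,\qquad(I-\hJ)\phi\cdot\phi=|\phi|^2 .
\end{equation}

Let $P'=P$ if $d=3$. If $d=2$, let $P'$ be any compact interpolation with entries bounded by $\Lambda$; this includes $P$. Writing $u_C$ for the coarse values of $u$, define $r^\pm$ by
\[
\ip{r^\pm}u=\phi\cdot(u-P'u_C)_{e^\pm}\qquad\text{for all }u .
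\]
These functionals vanish on the range of $P'$, so $r^\pm\in Z$. The vector $r^+$ is supported in $[2,4]^d$ and $r^-$ in its mirror image, at distance at least $N-8$. If $M$ has radius at most $N-9$, then $\ip{Br^+}{r^-}=\ip{Br^-}{r^+}=0$. Hence $r^++r^-$ and $r^+-r^-$ satisfy the hypothesis of Lemma~\ref{lem:basic}(ii).

We claim that
\begin{equation}\label{functional}
\ip{r^\pm}u=\phi\cdot u_{e^\pm}+O(t^{-1/2})\,\En(u)^{1/2}.
\end{equation}
For $d=2$, the support of $\phi$ in $e^+$ consists of $(3,2)$ and $(2,3)$. These nodes are interpolated from $(2,2)$, $(4,2)$ and $(2,4)$, all of which lie in the ground. For $d=3$, every other cell at a vertex of odd level of $e^+$ has coefficient $1/t$. At such a vertex, \eqref{P} gives weight $O(1/t)$ to all coarse nodes except $(2,2,2)$, which lies in the ground. The same holds for $e^-$, so in both cases \eqref{functional} follows from \eqref{sizes}.

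\emph{Equal sources.} Let $u$ equal $\psi$ on both bridges, equal the level-two value of $\psi$ on the island, and vanish at all other nodes. It is constant on every cell with $a_e=t$, so \eqref{psi} gives $\En(u)=2|\phi|^2/\kappa_d+O(1/t)$. By \eqref{functional}, $\ip{r^++r^-}u=2|\phi|^2+O(t^{-1/2})$. Hence, by \eqref{G},
\[
G(r^++r^-)\ge2\kappa_d|\phi|^2-O(t^{-1/2}).
\]

\emph{Opposite sources.} Let $\En(u)=1$. By \eqref{sizes}, the values of $u$ at corresponding vertices of even level of $e^+$ and $e^-$ differ by $O(t^{-1/2})$. Thus $\hJ\phi\cdot u_{e^+}-\hJ\phi\cdot u_{e^-}=O(t^{-1/2})$, and
\[
\ip{r^+-r^-}u=(I-\hJ)\phi\cdot u_{e^+}-(I-\hJ)\phi\cdot u_{e^-}+O(t^{-1/2}).
\]
By \eqref{psi} and the Cauchy--Schwarz inequality for the energy of the two bridges, the right side has modulus at most $\sqrt2\,|\phi|+O(t^{-1/2})$. Hence
\[
G(r^+-r^-)\le2|\phi|^2+O(t^{-1/2}).
\]

Lemma~\ref{lem:basic}(ii) now gives $\rho(M)\ge\rho_d-O(t^{-1/2})$, uniformly in $M$ and $P'$. Taking $t$ large completes the proof of Theorem~\ref{thm:rough}. \qed

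\subsection{Example 3: the checkerboard}\label{ex3}
In 3D, Example 2 uses the particular weights \eqref{P}. The third example shows that, for smoothers with the pattern of $A$, the value $\rho_d$ also arises with ordinary linear interpolation and a familiar coefficient. Call the block $2k+[0,2]^d$, $k\in\mathbb Z^d$, \emph{black} if $k_1,\dots,k_d$ all have the same parity. Let $a=1$ on black blocks and $a=\delta\in(0,1]$ elsewhere. For this coefficient, $P$ is bilinear or trilinear interpolation.

\begin{proposition}\label{prop:checker}
For this coefficient, every $M$ whose pattern is contained in that of $A$ satisfies
\[
\rho(M)\ge\rho_d-C(h+\delta),
\]
where $C$ is an absolute constant. The same holds with $P$ replaced by any compact interpolation such that $P'_{c+y,c}=P'_{c-y,c}$ for all interior coarse nodes $c$ and all $y\in\{-1,0,1\}^d$.
\end{proposition}
\begin{proof}
Let $a^0$ be the indicator of the black blocks. Distinct black blocks meet at most in a corner. On each of them we use coordinates $y\in\{-1,0,1\}^d$ relative to its center. Given an even function $\eta(y)$ that vanishes at the corners, extend it to $\mathbb Z^d$ as $(-1)^{k_1}\eta$ on black blocks and as zero elsewhere.

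Point reflection in a coarse node preserves $a^0$ and changes the sign of every such extension. This has two consequences. If $r$ is such an extension, then the vector $\bar r$ of Lemma~\ref{lem:cut} belongs to $Z$. If $u$ is another one, then \eqref{infinite} holds at every coarse node. It therefore suffices to check \eqref{infinite} at the non-corner nodes of one black block.

Regard $\phi$ and $\psi$ in \eqref{phi} as functions of the level on the block. By \eqref{psi}, the pair $r=\phi$, $u=\kappa_d\psi$ satisfies \eqref{infinite}. Next, let $\chi$ vanish outside level one, and on level one let
\[
\chi=y_1^2-y_2^2\quad(d=2),\qquad\chi=y_1y_2+y_2y_3+y_3y_1\quad(d=3).
\]
Then $\chi=\pm1$ on level one, and its values at the four level-one neighbors of any level-two node sum to zero. Hence $r=u=\chi$ satisfies \eqref{infinite}. For $d=3$, so does $r=u=(-\frac32,0,3)$, by \eqref{radial}. Put
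\[
s^{(1)}=\chi\quad(d=2),\qquad s^{(1)}=\tfrac{\sqrt7}2\chi,\quad s^{(2)}=(-\tfrac32,0,3)\quad(d=3).
\]
Then $\phi^2=\sum_l(s^{(l)})^2$ at every node.

The functions $\phi$ and $s^{(l)}$ are supported on odd levels, and the submatrix of $M$ on these nodes is diagonal. Thus the hypothesis of Lemma~\ref{lem:basic}(ii) holds for $\bar\phi$ and the $\bar s^{(l)}$. Let $W=\sum_{i\text{ interior}}w^0_i\phi_i^2$, which is of exact order $N^d$. Lemma~\ref{lem:cut} gives $G_1=\kappa_dW+O((h+\delta)N^d)$ and $G_0=W+O((h+\delta)N^d)$, and the claim follows.
\end{proof}

The same checkerboard is resolved on the shifted coarse grid. For small $h$ and $\delta$, moving the coarse nodes from the cross points to the block centers therefore lowers the best 7-point factor from nearly $7/11$ to at most $25/73$. The best 5-point factor drops from nearly $1/3$ to at most $9/41$.

\section{Conclusion}\label{sec:conclusion}
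We have extended the optimized SPAI smoothers of \cite{HLW} to scalar diffusion problems on uniform grids. For resolved jumps of any size, the LFA smoothing factors of the Laplacian bound the Galerkin two-grid factors, and the 9-point bound $121/761$ is optimal in the sense of \eqref{rho} as $h\to0$. For arbitrary cell values, the optimal worst-case factors with the interpolation \eqref{P} are $1/3$ in 2D and $7/11$ in 3D. They are attained within the pattern of $A$.

Our analysis assumes an exact coarse solve. The Galerkin matrix is in general not of the form \eqref{A}, so the theorems do not apply recursively, and we make no claim about V-cycles or anisotropic coefficients. We have not shown that the constants of Theorem~\ref{thm:seven} are optimal among position-dependent stencils. We also do not know whether another compact interpolation, combined with a wider smoother, can guarantee a factor below $7/11$ in 3D.

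\appendix
\section*{Appendix A: a proof of Theorem~\ref{thm:nine}(i)}
\setcounter{section}{1}\setcounter{theorem}{0}\setcounter{equation}{0}
Throughout this appendix $d=2$, the coefficient is resolved, and $r\in Z$. The operators $J$ and $T$ need not commute, so the upper bound $\lambda_1$ cannot be obtained by maximizing a symbol. We reduce it instead to an inequality for a single operator on the coarse grid. Let $\Pi=I-F$ be the projection onto functions supported at the coarse nodes, and put
\[
p=\Pi r,\qquad q=\Pi Jr,\qquad H=\Pi J^2\Pi .
\]
We use repeatedly that $J$ couples only nodes whose levels differ by one.

\begin{lemma}\label{lem:A1}
The operator $H$ is self-adjoint with spectrum in $[0,\frac12]$, and
\begin{align}
\ip{Tr}r&\le2\|q\|^2-4\ip pq-2\|p\|^2,\label{Tbound}\\
\Pi J^2r&=\bigl(H-\tfrac12I\bigr)p-q.\label{J2}
\end{align}
\end{lemma}
\begin{proof}
If $g=\Pi g$, then \eqref{assemble} and Jensen's inequality give
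\[
0\le\ip{Hg}g=\|Jg\|^2\le\sum_ea_e|\hJ g_e|^2=\tfrac12\sum_ea_eg_{c(e)}^2=\tfrac12\|g\|^2 .
\]

Put $s=\Pi Tr$. Let $c$ be an interior coarse node, and let $a_c$ be the coefficient on $K_c$, so that $w_c=4a_c$. Then $q_c$ is the mean of the values $r_{\rm E},r_{\rm W},r_{\rm N},r_{\rm S}$ at the four axis neighbors of $c$, and $s_c$ is the mean of $r$ over its four diagonal neighbors. Condition \eqref{Z} becomes
\begin{equation}\label{pqs}
p+2q+s=0 .
\end{equation}
The contribution of $K_c$ to $\ip{Tr}r=\sum_ea_e\hT r_e\cdot r_e$ is
\[
a_c\bigl(8p_cs_c+2(r_{\rm E}+r_{\rm W})(r_{\rm N}+r_{\rm S})\bigr)\le w_c\bigl(2p_cs_c+2q_c^2\bigr).
\]
A cell whose coarse vertex lies on the boundary contributes nothing, because each of its diagonals has an endpoint on the boundary. Summing over $c$ and using \eqref{pqs} proves \eqref{Tbound}.

Let $z$ be the part of $r$ on level two, so that $\Pi J^2r=Hp+\Pi J^2z$. An interior node $i$ of level one belongs to two patches, with coefficients $a'$ and $a''$, and $w_i=2(a'+a'')$. The edge from $i$ to either of its level-two neighbors $j$ borders one cell of each patch. Hence $J_{ij}=(a'+a'')/(2w_i)=1/4$, and $(Jz)_i$ is a quarter of the sum of $r$ over these two neighbors. This is also true if $i$ is a boundary node, as can happen on the shifted grid, since then both neighbors lie on the boundary. Averaging over the four axis neighbors of $c$ gives $\Pi J^2z=s/2$. Now \eqref{J2} follows from \eqref{pqs}.
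\end{proof}

\begin{lemma}\label{lem:A2}
Let $v=(J+\frac1{20}I)r$. Then $3\ip{Tr}r\le10\,G(v)$.
\end{lemma}
\begin{proof}
Put $f=\Pi v=q+p/20$ and $y=\Pi Jv+Hf$. By \eqref{J2},
\[
y=\bigl(\tfrac{21}{20}H-\tfrac12I\bigr)p+\bigl(H-\tfrac{19}{20}I\bigr)q .
\]
For $g=\Pi g$ take $u=f+Jg$ in \eqref{G}. Since $f$ is supported on level zero and $Jg$ on level one, we have $\En(u)=\|f\|^2+\ip{Hg}g-2\ip{Hf}g$. Therefore
\[
G(v)\ge\|f\|^2+2\ip yg-\ip{Hg}g .
\]
We choose $g=(H+\frac14I)^{-1}y$. For $\tau\ge0$,
\[
\frac2{\tau+1/4}-\frac\tau{(\tau+1/4)^2}=\frac{\tau+1/2}{(\tau+1/4)^2}\ge\frac1{\tau+1/8}.
\]
Together with \eqref{Tbound}, this gives
\[
10\,G(v)-3\ip{Tr}r\ge6.025\|p\|^2+13\ip pq+4\|q\|^2+10\bigl\langle(H+\tfrac18I)^{-1}y,y\bigr\rangle .
\]
All decimals in this proof are exact.

Expand $p$ and $q$ in an orthonormal eigenbasis of $H$. It remains to show that, for each $\tau\in[0,\frac12]$, the quadratic form
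\[
6.025X^2+13XY+4Y^2+\frac{10}{\tau+1/8}(\alpha X+\beta Y)^2,\qquad\alpha=1.05\tau-0.5,\quad\beta=\tau-0.95,
\]
is nonnegative. Its diagonal entries are positive, and its determinant is
\[
-18.15+\frac{10}{\tau+1/8}\bigl(4\alpha^2-13\alpha\beta+6.025\beta^2\bigr).
\]
For $0\le\tau\le\frac12$ we have
\[
4\alpha^2-13\alpha\beta+6.025\beta^2=0.2625625+3.82\tau-3.215\tau^2\ge2\bigl(\tau+\tfrac18\bigr).
\]
The determinant is therefore at least $1.85$, which proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nine}(i)]
Let $B=\frac18(11I+10J+3T)$, so that $M_9D=\frac{16}3B$. Up to symmetry, the points required in Lemma~\ref{lem:patch} are
\[
x=(1,0),\quad(1,-1),\quad(0,0),\quad(0,-1),\quad(-1,-1).
\]
There $m(x)(1-\xi(x))$ takes the values $1$, $1$, $\frac{11}8$, $\frac98$, $1$. Hence $G(r)\le\ip{Br}r$.

For the upper bound we use the identity
\[
\frac{441}{320}-\frac18(11+10\xi)(1-\xi)=\frac{10}8\Bigl(\xi+\frac1{20}\Bigr)^2 .
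\]
Dividing it by $1-\xi$, substituting $J$ for $\xi$ and applying Lemma~\ref{lem:A2}, we obtain
\[
\frac{441}{320}G(r)-\ip{Br}r=\frac18\bigl(10\,G(v)-3\ip{Tr}r\bigr)\ge0 .
\]
Lemma~\ref{lem:basic}(i) thus applies to $M_9$ with $\lambda_0=\frac{16}3$ and $\lambda_1=\frac{16}3\cdot\frac{441}{320}=\frac{147}{20}$. It gives $\omega=120/761$ and $\rho(\omega M_9)\le121/761$.
\end{proof}

\end{document}
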